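# Synchronization in Networks of Diffusively Coupled Lorenz Systems: Couplings with Zero Global Delay Margin

Claude

*Autonomous unpublished manuscript*

**Abstract:** Murguia, Nijmeijer and Ruths obtained a region of coupling strengths γ and time-delays τ in which strictly semipassive systems with convergent internal dynamics synchronize globally. Their region is cut off by an upper bound on γ. We show that this bound cannot be removed, and that the true region may contain no positive delay at all. We consider Lorenz systems, in a parameter range containing the classical values, on an arbitrary connected undirected graph. They are coupled with a common gain through the delayed differences of a nonempty subset of the variables x, y, z. Six of these seven couplings synchronize globally at high gain when τ = 0. Coupling through x alone tolerates a positive delay. The other five fail to synchronize globally for every γ ≥ 0 and every τ > 0. Above an explicit gain, every positive delay gives them an unbounded family of nonsynchronous periodic solutions. For these five couplings, on a fixed graph and at a fixed high gain, the delay tolerated by initial data of large weighted size R has exact order 1/R. For coupling through y alone, above the explicit gain and for small delays, synchronization fails on an open set of initial data.

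## 1 Introduction

Strong diffusive coupling can force chaotic oscillators onto a common trajectory from arbitrary initial states. Two structural properties explain this for many models: semipassivity keeps the solutions bounded, and convergence of the internal dynamics turns agreement of the outputs into agreement of the states [1]. Since signals travel at finite speed, one wants to know how much delay this mechanism can absorb.

Steur and Nijmeijer [2] extended the approach to time-delayed couplings. Steur, Michiels, Huijberts and Nijmeijer [3] gave further conditions for boundedness and synchronization and related them to the network topology. Murguia, Nijmeijer and Ruths [4] obtained global synchronization in a region
$$\gamma'<\gamma<\bar\delta/2,\qquad \tau<\varphi(\gamma),$$
where φ is unimodal and $\bar\delta$ measures the dissipation of a node at infinity. They expressed the peak of φ through the Laplacian eigenratio and concluded that all-to-all networks tolerate the most delay.

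The cap $\gamma<\bar\delta/2$ comes from a boundedness lemma that holds for arbitrarily long delays, and no cap is needed when τ = 0. It is therefore natural to expect that the cap can be dropped for short delays. The question matters for the Lorenz system, which is the first example of strict semipassivity named in [4] and has a small $\bar\delta$.

We show that this expectation is false. Among the seven coordinate couplings of Lorenz systems, exactly one admits global synchronization with a positive delay (Theorem 2). Five others synchronize without delay, but no choice of gain or connected undirected graph gives them a positive global delay margin. Four of these five, including full-state coupling, satisfy both structural hypotheses of [4]. The obstruction at high gain is a family of large, fast oscillations of a single node (Theorem 1). We also determine the order of the delay margin that remains on large bounded sets (Theorem 3). For one coupling we show that the failure occurs on an open set (Theorem 4).

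The closest earlier result known to us is due to Fiedler et al. [5]. They found unbounded families of rapidly oscillating periodic solutions of a single delayed Duffing oscillator and analyzed their stability. That oscillator is conservative without delay, and its periodic solutions solve an ordinary differential equation exactly. Here the undelayed network is dissipative and globally synchronizing, and the delay must balance the losses of two first integrals at once.

Several of our ingredients are borrowed. The pendulum limit of the Lorenz equations, and averaging around it, go back to work on large Rayleigh numbers [6, 7]. The reappearance of periodic solutions when whole periods are added to the delay is studied in [8]. Continuing an oscillation of one node under a nonresonance condition is the idea behind discrete breathers [9]. Semiglobal robustness to small delays is a general principle [10]; Theorem 3 gives its sharp order for these networks.

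Section 2 collects the tools, and Section 3 describes the network. The results are in Section 4 and are evaluated for the classical parameters in Section 5. Section 6 concludes. The theorems are proved in the appendix.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\langle\cdot\rangle$ for the mean of a periodic function. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the Lorenz parameters, the graph, the coupling and γ, but never on τ.

### 2.1 Communication Graphs

Graphs are simple, undirected and connected, with $k\ge2$ nodes, weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L$. As in [4], the largest weighted degree is normalized to one. We label the nodes so that $L_{11}=1$. The eigenvalues of $L$ satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_k\le2$. Deleting the first row and column of $L$ gives a matrix $L'$ with $0\le L'\le 2I$.

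### 2.2 Time-Delay Systems

Put $\Delta v(t)=v(t)-v(t-\tau)$. Completing the square gives
$$-2v(t)^TLv(t-\tau)\le\tfrac12\Delta v^TL\Delta v\le|\Delta v|^2, \tag{1}$$
and the same holds for $L'$.

For a nonnegative function $v$, let $v^\sharp(t)$ be its maximum over the part of $[t-2\tau,t]$ where it is defined. We use two standard results.

**Proposition 1** (Halanay's inequality [11]). *Let $\alpha>0$ and $C_0\ge0$. If $\dot v\le-2\alpha v+\alpha v^\sharp+C_0$ on $[t_0,t_1)$, then on that interval*
$$v(t)\le C_0/\alpha+v^\sharp(t_0)e^{-\alpha'(t-t_0)},$$
*where $\alpha'>0$ depends only on α and τ.*

**Proposition 2** ([12, Ch. 10]). *An equilibrium of a smooth retarded differential equation has a local $C^1$ strong unstable manifold, tangent to the generalized eigenspace of the characteristic roots with positive real part. Through each point of this manifold passes a solution on $(-\infty,0]$ that tends to the equilibrium as $t\to-\infty$.*

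### 2.3 The Pendulum Limit

For $\xi=(X,Y,Z)$, consider
$$\xi'=f_0(\xi):=(Y,\,-XZ,\,XY). \tag{2}$$
This system has the first integrals
$$A=\tfrac12X^2-Z,\qquad J=\tfrac12(Y^2+Z^2).$$
It is equivariant under $S=\mathrm{diag}(-1,-1,1)$. If $(X,Y,Z)$ is a solution, then so is
$$\big(\lambda X(\lambda s),\ \lambda^2Y(\lambda s),\ \lambda^2Z(\lambda s)\big),\qquad\lambda>0. \tag{3}$$

Let $\kappa\in(0,1)$ be an elliptic modulus, with complete integral $K$ and nome $q\in(0,1)$, and let $\nu=2K/\pi$. Then
$$X=2\kappa\nu\,\mathrm{cn}(\nu s),\qquad Y=X',\qquad Z=\nu^2\big(1-2\kappa^2\mathrm{sn}^2(\nu s)\big)$$
is a solution $\xi^q$ of (2). It satisfies $\xi^q(s+\pi)=S\xi^q(s)$, and its first integrals are
$$A_q=\nu^2(2\kappa^2-1),\qquad J_q=\nu^4/2.$$
By [13, §22.11],
$$X=\sum_{m\ge1\text{ odd}}\hat X_m\cos ms,\qquad Z=\bar Z+\sum_{m\ge2\text{ even}}\hat Z_m\cos ms,$$
where $\bar Z=\langle Z\rangle$ and
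$$\hat X_m=\frac{8q^{m/2}}{1+q^m},\qquad \hat Z_m=\frac{8m\,q^{m/2}}{1-q^m}. \tag{4}$$

Let $W=\langle(Z-\bar Z)^2\rangle>0$. From $X''=-XZ$ and $X^2=2Z+2A_q$ we get
$$\langle Y^2\rangle=\langle X^2Z\rangle=\bar Z\langle X^2\rangle+2W. \tag{5}$$
Finally, $\rho_X,\rho_Y,\rho_Z$ denote the normalized autocorrelations of $X$, $Y$ and $Z-\bar Z$. For example, $\rho_X(\phi)=\langle X\,X(\cdot-\phi)\rangle/\langle X^2\rangle$.

## 3 System Description and Problem Statement

Consider $k$ systems with states $w_i=(x_i,y_i,z_i)$ and dynamics
$$\dot w_i=f(w_i)+\gamma E\sum_ja_{ij}\big(w_j(t-\tau)-w_i(t-\tau)\big), \tag{6}$$
$$f(x,y,z)=\big(\sigma(y-x),\ rx-y-xz,\ xy-bz\big).$$
Here $\gamma,\tau\ge0$, and $E=\mathrm{diag}(e_1,e_2,e_3)\ne0$ has entries in $\{0,1\}$. We name $E$ by the variables it couples, so $E=xz$ means $\mathrm{diag}(1,0,1)$. We assume throughout that
$$b>0,\qquad\sigma\ge2b+4,\qquad r\ge2\sigma+6. \tag{7}$$
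The classical values $(\sigma,r,b)=(10,28,8/3)$ satisfy (7).

Along $f$, the storage function $V=\frac12(x^2+y^2+(z-\sigma-r)^2)$ has derivative $-H$, where
$$H=\sigma x^2+y^2+bz(z-\sigma-r).$$
Take as output the coupled components of $(x,y,z-\sigma-r)$. The two hypotheses of [4] then read as follows.

- **(H4.1)** The system is strictly semipassive with radially unbounded storage function, and $H>\delta|\text{output}|^2$ outside a ball for some $\delta>0$. This holds for every $E$. We write $\bar\delta$ for the supremum of such δ.
- **(H4.2)** The Jacobian of the internal dynamics is uniformly negative definite in some constant metric. For $E=x,xy,xz,yz$, its symmetric part is $\mathrm{diag}(-1,-b)$, $-b$, $-1$, $-\sigma$, respectively, so the condition holds. For $E=xyz$ it is vacuous.

By the method of steps and the bound on $\dot V$, solutions exist for all $t\ge0$. On finite intervals they are bounded uniformly over bounded sets of initial histories in $C([-\tau,0],\mathbb R^{3k})$.

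**Definition 1.** The network *synchronizes from* a set $\mathcal B$ of histories if $\max_{i,j}|w_i(t)-w_j(t)|\to0$ uniformly over $\mathcal B$. It *synchronizes globally* if it synchronizes from every bounded set.

**Remark 1.** The conclusion in [4] is that the manifold $\mathcal M=\{w_1=\dots=w_k\}$ contains a globally asymptotically stable set. This implies global synchronization in our sense. Indeed, the time-τ image of a bounded set is precompact, and stability makes attraction uniform on compact sets. Our negative results therefore also exclude the conclusion of [4].

The problem is to decide for which $E$ global synchronization is possible with some $\tau>0$.

## 4 Main Results

We call $xy,\ xyz,\ y,\ yz,\ xz$ the *fragile* couplings, and set
$$\gamma_{xy}=\gamma_{xyz}=\frac{\sigma+1}2,\qquad\gamma_y=\gamma_{yz}=\sigma+1,\qquad\gamma_{xz}=2\sigma.$$
At large amplitude a Lorenz system follows (2), while $A$ and $J$ drift slowly. We first show that delayed coupling can cancel both drifts.

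**Lemma 1.**

*(a) The derivative of $\langle X^2\rangle$ with respect to $q$ is positive, and that of $\bar Z$ is negative. Moreover, $\bar Z\to1$ as $q\to0$, and $\bar Z$ vanishes at some $q_1<1/9$.*

*(b) For $q\le1/9$ and all φ,*
$$|\rho_X-\cos\phi|\le\tfrac1{15}|\cos\phi|,\qquad|\rho_Y-\cos\phi|\le\tfrac23\sin^2\phi\,|\cos\phi|,\qquad\rho_Z\le1-\tfrac{19}{10}\sin^2\phi.$$
*In addition, $\rho_Y'<0$ on $(0,\pi)$.*

***Proof:*** (a) The first harmonic of $X''=-XZ$ gives
$$\bar Z=1-\frac12\sum_{m\ge2\text{ even}}\hat Z_m\frac{\hat X_{m-1}+\hat X_{m+1}}{\hat X_1}.$$
With $q=e^{-2h}$ we have $\hat X_m=4/\cosh mh$ and $\hat Z_m=4m/\sinh mh$. Both have positive derivative in $q$, and $\hat X_m/\hat X_1$ is nondecreasing in $q$. This gives the signs of the derivatives, and the limit follows from (4). Keeping only $m=2$ and using $\hat X_3/\hat X_1>q$, we find $\bar Z<(1-9q)/(1-q)$. Hence $q_1<1/9$.

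(b) The functions $\rho_X,\rho_Y,\rho_Z$ are convex combinations of the $\cos m\phi$. Their weights are proportional to $\hat X_m^2$, $m^2\hat X_m^2$ and $\hat Z_m^2$, respectively. By (4),
$$(\hat X_m/\hat X_1)^2\le t_m:=\tfrac{100}{81}\,9^{1-m},\qquad(\hat Z_{2l}/\hat Z_2)^2\le l^2\,81^{1-l}.$$
For odd $m$, one of the integers $(m\pm1)/2$ is even, so
$$|\cos m\phi-\cos\phi|=2\left|\sin\tfrac{(m+1)\phi}2\,\sin\tfrac{(m-1)\phi}2\right|\le\tfrac{m^2-1}2\sin^2\phi\,|\cos\phi|.$$
Comparison with geometric series of ratios $1/27$ and $1/9$ gives
$$\sum_{m\ge3\text{ odd}}\tfrac{m^2-1}2\,t_m\le\tfrac{100}{81}\cdot\tfrac4{78}<\tfrac1{15},\qquad\sum_{m\ge3\text{ odd}}\tfrac{m^2(m^2-1)}2\,t_m\le\tfrac{100}{81}\cdot\tfrac12<\tfrac23.$$
The first two estimates follow.

Next, $\sum_{l\ge2}l^281^{1-l}\le\frac4{81}\cdot\frac{36}{35}<\frac1{19}$. Thus $\cos2\phi$ has weight at least $19/20$ in $\rho_Z$, which gives the third estimate.

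On $(0,\pi)$ we have $\sin3\phi\ge-\sin\phi$ and $\sin m\phi\ge-m\sin\phi$. Hence $-\rho_Y'/\sin\phi$ is at least a positive multiple of
$$1-27t_3-\sum_{m\ge5\text{ odd}}m^4t_m\ \ge\ 1-\tfrac{100}{81}\left(\tfrac13+\tfrac19\right)>0.\qquad\blacksquare$$

For $\beta>0$, define $F=(F_1,F_2)$ by
$$\begin{aligned}F_1(q,\phi)&=\beta\bar Z-\langle X^2\rangle(\sigma+\gamma e_1\rho_X),\\ F_2(q,\phi)&=-\beta\bar Z^2-\langle Y^2\rangle(1+\gamma e_2\rho_Y)-W(b+\gamma e_3\rho_Z).\end{aligned}\tag{8}$$
These will be the mean drifts of $A$ and $J$ at node 1 when the delay produces a phase lag φ. The rest of the graph will enter only through β.

**Lemma 2.** *Let $E$ be fragile, $\gamma>\gamma_E$ and $\beta>0$. For sufficiently small $q_0>0$, the map $F$ has no zero on the boundary of $\mathcal R=[q_0,q_1]\times[0,\pi]$, and its Brouwer degree on $\mathcal R$ is $\pm1$.*

***Proof:*** As $q\to0$, $F\to(\beta,-\beta)$ uniformly in φ. So for small $q_0$ we have $F_1>0>F_2$ on the side $q=q_0$. On the side $\phi=0$ all correlations equal one. Hence $F_2<0$ there, and $F_1(q_1,0)<0$.

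We claim that on the other two sides
$$F_1=0\ \Longrightarrow\ F_2>0. \tag{9}$$

*The side $\phi=\pi$.* Here $\rho_X=\rho_Y=-1$, $\rho_Z=1$ and $\bar Z\ge0$. For $E=xz$ we have $F_1>0$, so there is nothing to prove. Otherwise $e_2=1$, and (5) gives
$$F_2+\bar ZF_1=\big((1+e_1)\gamma-\sigma-1\big)\bar Z\langle X^2\rangle+\big((2-e_3)\gamma-b-2\big)W.$$
This is positive by (7) and $\gamma>\gamma_E$.

*The side $q=q_1$.* Here $\bar Z=0$ and $\langle Y^2\rangle=2W$, so
$$F_2/W=-\gamma(2e_2\rho_Y+e_3\rho_Z)-(b+2).$$
If $F_1=0$, then $e_1=1$ and $\rho_X=-\sigma/\gamma$. By Lemma 1, $u:=-\cos\phi$ is positive and
$$\tfrac{14}{15}u\le\sigma/\gamma\le\tfrac{16}{15}u.$$
Suppose $e_2=1$. Lemma 1 gives $-2\rho_Y\ge\frac23u+\frac43u^3$ and $\rho_Z\le1-\frac32(1-u^2)\le u^3$. Therefore
$$-\gamma(2\rho_Y+e_3\rho_Z)\ge\tfrac23\gamma u\ge\tfrac58\sigma>b+2.$$
Suppose instead $E=xz$. Then $\gamma>2\sigma$, so $u\le15/28$ and $\rho_Z\le-\frac9{10}+\frac{19}{10}u^2<-\frac13$. Therefore $-\gamma\rho_Z>\frac23\sigma>b+2$. This proves (9).

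Along the first two sides, $F$ passes from the fourth quadrant to the third inside the lower half-plane. Along the other two it returns without meeting the ray $\{F_1=0,\ F_2\le0\}$. It therefore winds exactly once around the origin. ∎

We measure states by the weighted size suggested by (3),
$$\|w\|_*=\max_i\max\{|x_i|,\ |y_i|^{1/2},\ |z_i|^{1/2}\}.$$
The size of a history is the maximum of this quantity over $[-\tau,0]$.

**Theorem 1.** *Consider (6)–(7) on a connected undirected graph, with $E$ fragile and $\gamma>\gamma_E$. There are constants $N,c,C>0$ with the following property. For every $\tau>0$ and every integer $n\ge N\tau$, there is a solution of period $2\pi/\omega$, with $2n\pi<\omega\tau<(2n+1)\pi$, such that*
$$\max_t|x_1(t)|\ge c\,\omega,\qquad\max_t|x_j(t)|\le C\quad(j\ge2),\qquad\max_t\|w(t)\|_*\le C\omega.$$
*These solutions are not synchronous. In particular, the network is not ultimately bounded for any $\tau>0$.*

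The proof is in Appendix A.1. By contrast, [4, Lemma 1] gives ultimate boundedness for every delay when $\gamma<\bar\delta/2$. As the gain grows, the network thus passes from being ultimately bounded for all delays to being ultimately bounded for no positive delay. The thresholds $\gamma_E$ are small enough to leave no room for synchronization below them, which leads to the following classification.

**Theorem 2.** *Consider (6)–(7) on a connected undirected graph. There is a constant $\gamma'>0$, depending on the graph and on $\sigma,r,b$, such that:*

*(a) If $E=x$ and $\gamma>\gamma'$, the network synchronizes globally for all $\tau\in[0,\tau_0(\gamma))$, where $\tau_0(\gamma)>0$.*

*(b) If $E$ is fragile, the network synchronizes globally for $\gamma>\gamma'$ and $\tau=0$. It does not synchronize globally for any $\gamma\ge0$ and $\tau>0$.*

*(c) If $E=z$, the network does not synchronize globally for any $\gamma,\tau\ge0$.*

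The proof is in Appendix A.2. The new assertion is the second sentence of (b); the positive statements are of a familiar type [1–3]. For $\gamma>\gamma_E$ the obstruction is Theorem 1. For $\gamma\le\gamma_E$ it is transverse instability of the origin.

**Corollary 1.** *Hypotheses (H4.1) and (H4.2) do not imply that global synchronization is possible with a positive delay, even if the gain and the connected undirected graph may be chosen freely.*

***Proof:*** Apply Theorem 2(b) with $E=xy$, $xz$, $yz$ or $xyz$. ∎

This does not contradict [4, Theorem 1], whose region is empty for these systems. It does show that the cap on γ cannot be dropped from that theorem, however far the positive function φ is lowered. It also shows that the positive peak value of φ computed in [4] need not be a delay that the network tolerates.

What survives is a semiglobal statement. Let $\tau^*(R)$ be the supremum of those $\bar\tau$ such that, for each $\tau\in[0,\bar\tau]$, the network synchronizes from the set of histories of size at most $R$.

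**Theorem 3.** *Consider (6)–(7) on a fixed connected undirected graph, with $E$ fragile and $\gamma>\gamma'$ fixed. Then, for all sufficiently large $R$,*
$$c/R\le\tau^*(R)\le C/R.$$

The proof is in Appendix A.2. For small τ, every history with $|x_i|\le c/\tau$ and $|y_i|,|z_i|\le c/\tau^2$ therefore synchronizes, and this becomes false once $c$ is replaced by a large constant.

The last result shows, for one coupling, that the failure is not confined to exceptional histories.

**Theorem 4.** *Consider (6)–(7) on a connected undirected graph, with $E=y$ and $\gamma>\sigma+1$. For every sufficiently small $\tau>0$, there is a nonempty open set of histories whose solutions satisfy*
$$\|w(t)\|_*\le C/\tau,\qquad|w_1(t)-w_j(t)|\ge c/\tau^2\qquad\text{for all }t\ge0,\ j\ge2.$$

The proof is in Appendix A.3.

## 5 Example: The Classical Parameters

Table 1 evaluates the results for $(\sigma,r,b)=(10,28,8/3)$. Its entries hold on every connected undirected graph with largest weighted degree one.

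| $E$ | Cap $\bar\delta/2$ of [4] | $\gamma_E$ | Global synchronization at high gain, $\tau=0$ | Global synchronization for some γ and some $\tau>0$ |
|---|---|---|---|---|
| $x$ | 5 | – | yes | yes |
| $xy$, $xyz$ | 1/2 | 11/2 | yes | no |
| $y$, $yz$ | 1/2 | 11 | yes | no |
| $xz$ | 4/3 | 20 | yes | no |
| $z$ | 4/3 | – | no | no |

*Table 1: The seven coordinate couplings.*

For full-state coupling, the cap in [4, Lemma 1] can be raised by a factor of at most 11, even if only one arbitrarily small positive delay is considered. The table also shows that exchanging more information can remove robustness: adding $y$, $z$ or both to the $x$-coupling reduces the global delay margin to zero.

## 6 Conclusions

For Lorenz systems satisfying (7) on connected undirected graphs, the existence of a positive global delay margin is decided by which variables are coupled. The topology plays no role in it. Semipassivity and convergent internal dynamics do not detect the distinction, since they hold both for the robust coupling and for four fragile ones. At a fixed high gain, the fragile couplings retain a margin of exact order $1/R$ on histories of weighted size $R$.

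We have not determined the stability of the individual periodic solutions, the smallest possible values of $\gamma_E$, or whether Theorem 4 extends to the other four fragile couplings.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Step 1: Scaling.** For $\omega>0$, put $\varepsilon=1/\omega$, $s=\omega t$ and
$$x_i=\omega X_i,\qquad y_i=\omega^2Y_i/\sigma,\qquad z_i=\omega^2Z_i/\sigma.$$
With $\xi_i=(X_i,Y_i,Z_i)$ and $\phi=\omega\tau$, system (6) becomes
$$\Phi(\xi)=\varepsilon P(\xi,\phi,\varepsilon), \tag{10}$$
where $\Phi(\xi)_i=\xi_i'-f_0(\xi_i)$ and
$$P_i=(-\sigma X_i,\ -Y_i+\varepsilon\sigma rX_i,\ -bZ_i)-\gamma E\sum_jL_{ij}\,\xi_j(\cdot-\phi).$$

For $l=0,1$, let $\mathcal C^l$ be the space of $C^l$ functions $\xi:\mathbb R\to\mathbb R^{3k}$ with $\xi_i(s+\pi)=S\xi_i(s)$ for all $i$. Both Φ and $P$ map $\mathcal C^1$ to $\mathcal C^0$. The map $P$ is linear in ξ and is continuous in $(\phi,\varepsilon)$ in the operator norm.

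On these spaces φ matters only modulo $2\pi$. It therefore suffices to solve (10) with
$$\phi\in(0,\pi),\qquad\varepsilon=\frac{\tau}{2\pi n+\phi}. \tag{11}$$
Until Step 4 we treat φ and ε as independent.

**Step 2: Approximate solutions.** Define $\vartheta\in\mathbb R^k$ by
$$\vartheta_1=1,\qquad b\vartheta_j+\gamma e_3(L\vartheta)_j=0\quad(j\ge2).$$
This is possible because $bI+\gamma e_3L'$ is positive definite. Evaluating the equations at a largest and a smallest entry shows that $0\le\vartheta_j\le1$. Hence
$$\beta:=b+\gamma e_3(L\vartheta)_1\ge b.$$

Take $\mathcal R$ from Lemma 2 for this β, and fix $0<\eta_0<1-\bar Z(q_0)$. For $(q,\phi,\eta)$ in the box $\mathcal Q=\mathcal R\times[-\eta_0,\eta_0]^{k-1}$, set
$$\xi^0_1=\xi^q,\qquad\xi^0_j=(0,0,\zeta_j),\qquad\zeta_j=\bar Z\vartheta_j+\eta_j\quad(j\ge2).$$
Then $\Phi(\xi^0)=0$ and $\zeta_j<1$.

The operator $\mathcal L=\Phi'(\xi^0):\mathcal C^1\to\mathcal C^0$ is block diagonal. By the Fredholm alternative for linear boundary value problems, it has index zero, and its range is the orthogonal complement of the solutions in $\mathcal C^1$ of the adjoint equation. We compute the kernels block by block.

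*Block 1.* The variational equation has the solutions $(\xi^q)'$ and $\partial_q\xi^q$, both of which satisfy the symmetry condition. They are independent, because their first components are nonzero and are odd and even, respectively. Differentiating (3) at $\lambda=1$ gives a third solution, $(X,2Y,2Z)+s(\xi^q)'$, which is unbounded. So the kernel has dimension two. The adjoint kernel is spanned by $\nabla A=(X,0,-1)$ and $\nabla J=(0,Y,Z)$.

*Block $j\ge2$.* The equations are $v_1'=v_2$, $v_2'=-\zeta_jv_1$, $v_3'=0$. Since $v_1$ has only odd harmonics and $\zeta_j<1$, we get $v_1=v_2=0$. The kernel and the adjoint kernel are both spanned by $(0,0,1)$.

We thus have bases $\chi_0,\dots,\chi_k$ of the kernel and $\psi_0,\dots,\psi_k$ of the adjoint kernel, both continuous on $\mathcal Q$. Here $\psi_0,\psi_1$ are $\nabla A,\nabla J$ in block 1, and $\psi_j$ is $(0,0,1)$ in block $j\ge2$.

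**Step 3: Reduction.** For $(v,\mu)\in\mathcal C^1\times\mathbb R^{k+1}$, consider
$$\Phi(\xi^0+v)+\sum_l\mu_l\psi_l=\varepsilon P(\xi^0+v,\phi,\varepsilon),\qquad\langle\chi_l^Tv\rangle=0\quad(0\le l\le k). \tag{12}$$
At $\varepsilon=0$ this is solved by $(v,\mu)=0$. By Step 2 the linearization there is an isomorphism, and its inverse is bounded uniformly on the compact set $\mathcal Q$. For small ε, the contraction principle with parameters gives a solution $(v,\mu)$ that is continuous in $(q,\phi,\eta,\varepsilon)$ and is $O(\varepsilon)$ uniformly on $\mathcal Q$. If $\mu=0$, then $\xi^0+v$ solves (10).

Pair (12) with $\psi_l$, and use $\Phi(\xi^0+v)=\mathcal Lv+O(\varepsilon^2)$. With Γ the invertible Gram matrix of the $\psi_l$, we obtain
$$\varepsilon^{-1}\Gamma\mu=\mathcal F+O(\varepsilon),\qquad\mathcal F_l:=\langle\psi_l^TP(\xi^0,\phi,0)\rangle. \tag{13}$$
The definition of ϑ gives
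$$(\mathcal F_2,\dots,\mathcal F_k)^T=-(bI+\gamma e_3L')\eta. \tag{14}$$
At $\eta=0$, write $\tilde Z=Z-\bar Z$. Since $L_{11}=1$, the first block of $P(\xi^0,\phi,0)$ is
$$-\big(\sigma X+\gamma e_1X(\cdot-\phi),\ \ Y+\gamma e_2Y(\cdot-\phi),\ \ \beta\bar Z+b\tilde Z+\gamma e_3\tilde Z(\cdot-\phi)\big).$$
Pairing it with $\nabla A$ and $\nabla J$ shows that $(\mathcal F_0,\mathcal F_1)=F(q,\phi)$ at $\eta=0$.

**Step 4: Degree.** Replace η by $\theta\eta$ in $(\mathcal F_0,\mathcal F_1)$, with $0\le\theta\le1$. By (14), every zero of this homotopy has $\eta=0$ and $F(q,\phi)=0$. By Lemma 2, none lies on $\partial\mathcal Q$. The product formula at $\theta=0$ shows that $\mathcal F$ has degree $\pm1$ on $\mathcal Q$.

Now substitute for ε the function of φ in (11). For $n\ge N\tau$ it is at most $1/(2\pi N)$. If $N$ is large, (13) shows that the continuous map $\varepsilon^{-1}\Gamma\mu$ also has degree $\pm1$. It therefore vanishes at an interior point of $\mathcal Q$.

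This gives a periodic solution of (6) with $x_1=\omega X+O(1)$, with $x_j=O(1)$ for $j\ge2$, and with $\|w\|_*\le C\omega$. Since $X(0)\ge\hat X_1(q_0)>0$, all assertions follow after enlarging $N$. ∎

### A.2 Proofs of Theorems 2 and 3

In Steps 1 and 2 we take $\tau\le1$. The constants $\alpha,\theta,C_0,R_0,\alpha_0,K_0$ below are independent of both γ and τ.

**Step 1: An absorbing ball.** Regard $x,y,z$ as vectors in $\mathbb R^k$, and put
$$\tilde z=z-r\mathbf 1,\qquad\varrho^2=|y|^2+|\tilde z|^2,\qquad\mathcal A=\tfrac12|x|^2-\sigma\mathbf 1^T\tilde z.$$
Using (1) and $\mathbf 1^TL=0$, we find
$$\tfrac{d}{dt}\varrho^2\le-\min(2,b)\,\varrho^2+bkr^2+\gamma\big(e_2|\Delta y|^2+e_3|\Delta z|^2\big), \tag{15}$$
$$\dot{\mathcal A}\le-2\sigma\mathcal A+\sigma(b-2\sigma)\mathbf 1^T\tilde z+\sigma bkr+\gamma|\Delta x|^2.$$

Let $\Psi=1+\varrho^2+\theta\max(\mathcal A,0)^2$. This $C^1$ function lies between two positive multiples of $1+\|w\|_*^4$. For small fixed $\theta>0$, Young's inequality gives
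$$\dot\Psi\le-2\alpha\Psi+C_0+C\big(|\Delta x|^4+|\Delta y|^2+|\Delta z|^2\big). \tag{16}$$

On $[0,\tau]$ the right-hand side is at most $C\Psi^\sharp$, so $\Psi^\sharp(\tau)\le C\Psi^\sharp(0)$. For $t\ge\tau$, integrating (6) over $[t-\tau,t]$ gives
$$|\Delta x|\le C\tau(\Psi^\sharp)^{1/2},\qquad|\Delta y|+|\Delta z|\le C\tau(\Psi^\sharp)^{3/4}.$$
Hence there is $c_1>0$ such that the last term of (16) is at most $\alpha\Psi^\sharp$ as long as $\tau^4\Psi^\sharp\le c_1$. By Proposition 1 and continuity, this condition persists for all time if
$$\tau^4\big(C_0/\alpha+\Psi^\sharp(\tau)\big)<c_1.$$
That inequality holds for all histories if $\tau=0$. It holds for histories of size at most $c/\tau$ if $c$ and $\tau>0$ are small.

For $E=x$ we use $\Psi=1+\varrho^2+\theta|x|^2$ instead. Now (15) has no delay term, and
$$\tfrac d{dt}|x|^2\le-\sigma|x|^2+\sigma\varrho^2+\gamma|\Delta x|^2.$$
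As before, $\Psi^\sharp(\tau)\le C\Psi^\sharp(0)$. For $t\ge\tau$ we have $|\Delta x|^2\le C\tau^2\Psi^\sharp$. So for small τ, Proposition 1 applies with no restriction on the history.

In each case the solutions eventually satisfy $|w_i|\le R_0$ for all $i$. The time this takes is uniform over bounded sets of the histories concerned.

**Step 2: Synchronization in the ball.** Let $D=\mathrm{diag}(p,1,1)$ with $p\sigma b>R_0^2$. For $v\in\mathbb R^3$,
$$v^TDf'(x,y,z)\,v=-p\sigma v_1^2+(p\sigma+r-z)v_1v_2+yv_1v_3-v_2^2-bv_3^2.$$
This form is negative definite on the planes $v_1=0$ and $v_2=0$, uniformly over the ball of radius $R_0$. If $E\ne z$, one of these planes contains $\ker E$. By compactness, the form is then at most $-\alpha_0|v|^2+K_0v^TDEv$ for some $\alpha_0,K_0>0$.

Put $\tilde w_i=w_i-\frac1k\sum_jw_j$ and
$$\mathcal W=\tfrac12\tilde w^T(I\otimes D)\tilde w=\tfrac1{2k}\sum_{i<j}(w_i-w_j)^TD(w_i-w_j).$$
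Applying the bound on $f'$ along the segments from $w_j$ to $w_i$ gives
$$\dot{\mathcal W}\le-\alpha_0|\tilde w|^2+(K_0-\gamma\lambda_2)\,\tilde w^T(I\otimes DE)\tilde w+C|\tilde w||\Delta\tilde w|.$$
After a further time $2\tau$ in the ball, (6) gives $|\Delta\tilde w|\le C\tau(\mathcal W^\sharp)^{1/2}$.

Set $\gamma'=\max(K_0/\lambda_2,\,2\sigma)$, with $K_0$ chosen to serve all six couplings. For $\gamma>\gamma'$ and small τ, Proposition 1 with zero constant term shows that $\mathcal W\to0$ exponentially and uniformly. This proves Theorem 2(a), the first sentence of Theorem 2(b), and the lower bound in Theorem 3.

**Step 3: High gain.** Let $E$ be fragile and $\gamma>\gamma_E$. Theorem 1 excludes global synchronization for every $\tau>0$. For $\tau\le1/N$ we may take $n=1$, which gives a nonsynchronous periodic solution of size at most $3\pi C/\tau$. Choosing $\tau=3\pi C/R$ proves the upper bound in Theorem 3.

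**Step 4: Low gain.** Let $E$ be fragile with $\gamma\le\gamma_E$, or let $E=z$ with γ arbitrary. Put $g=\gamma\lambda_2\le2\gamma$. Linearize (6) at the origin and restrict to an eigenvector of $L$ for $\lambda_2$. The $(x,y)$-block has the characteristic equation
$$(p+\sigma+e_1ge^{-p\tau})(p+1+e_2ge^{-p\tau})=\sigma r.$$
At $p=0$ the left-hand side is at most

- $(2\sigma+1)(\sigma+2)$ for $E=xy,\ xyz$;
- $\sigma(2\sigma+3)$ for $E=y,\ yz$;
- $5\sigma$ for $E=xz$;
- $\sigma$ for $E=z$.

By (7), each of these is less than $\sigma r$. The left-hand side tends to infinity as $p\to+\infty$, so there is a real root $p>0$ for every $\tau\ge0$. Its eigenfunction is transverse to $\mathcal M$.

By Proposition 2, there is a bounded solution on $(-\infty,0]$ with $w(t_0)\notin\mathcal M$ for some $t_0\le0$. Its segments form a bounded set of histories. For every $T>0$, one of these histories reaches $w(t_0)$ at time $T$. So the network does not synchronize from this set. This completes the proof of Theorem 2(b) and (c). ∎

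### A.3 Proof of Theorem 4

We use the scaling of A.1 with $\omega=1/\tau$. Then $\varepsilon=\tau$ and the scaled delay is 1.

**Step 1: A stable equilibrium of the averaged system.** Let $I=(A,J)$ and $\mathcal O=\{I:|A|<\sqrt{2J}\}$. With $B=\sqrt{2J}$, a level set of $I$ is given by
$$Z=\tfrac12X^2-A,\qquad Y^2=\big(B+A-\tfrac12X^2\big)\big(B-A+\tfrac12X^2\big).$$
For $I\in\mathcal O$ this is a single periodic orbit of (2). It is the rescaling (3) of some $\xi^q$, with frequency $\lambda=\phi>0$, and
$$I=(\phi^2A_q,\ \phi^4J_q).$$
The ratio $A_q/\sqrt{2J_q}=2\kappa^2-1$ has positive derivative in $q$. Hence $(q,\phi)$ are smooth coordinates on $\mathcal O$, and
$$M(q)=\begin{pmatrix}\partial_qA_q&2A_q\\ \partial_qJ_q&4J_q\end{pmatrix}$$
has positive determinant. Since $A_q=\langle X^2\rangle/2-\bar Z$, Lemma 1(a) gives $\partial_qA_q>0$. Therefore $(M^{-1})_{22}>0$.

On an orbit of frequency φ, the unit delay is a phase lag φ. Drop the inputs to node 1 from the other nodes, and average the leading term of $\varepsilon^{-1}I(\xi_1)'$ over the orbit. The result is the vector field
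$$G(I)=(\phi^2F_1,\ \phi^4F_2),$$
with $F$ as in (8) and $\beta=b$. In our coordinates, $\dot I=G(I)$ reads
$$(\dot q,\dot\phi)^T=\mathrm{diag}(1,\phi)\,M(q)^{-1}F(q,\phi).$$

By Lemma 2, $F$ has a zero $(q_*,\phi_*)$ with $q_*<1/9$ and $0<\phi_*<\pi$. As $F$ is even and $2\pi$-periodic in φ, each point $(q_*,2\pi n-\phi_*)$ with $n\ge1$ is an equilibrium. The derivatives of $F$ at these points do not depend on $n$. By Lemma 1 they satisfy
$$\partial_qF_1<0,\qquad\partial_\phi F_1=0,\qquad\partial_\phi F_2=\gamma\langle Y^2\rangle\rho_Y'(\phi_*)<0.$$
The linearization therefore has positive determinant. Its trace is a constant plus $(2\pi n-\phi_*)(M^{-1})_{22}\,\partial_\phi F_2$, which is negative for large $n$.

Fix such an $n$. There are a positive definite quadratic function $\mathcal V(I)$ centered at this equilibrium and a level $\ell_1>0$ such that
$$\{\mathcal V\le\ell_1\}\subset\mathcal O,\qquad\nabla\mathcal V\cdot G\le-c\mathcal V\quad\text{on }\{\mathcal V\le\ell_1\}. \tag{17}$$

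**Step 2: The other nodes.** Let
$$U=\sum_{j\ge2}\big(2J(\xi_j)+\theta A(\xi_j)^2\big).$$
This function is comparable to $\sum_{j\ge2}(X_j^4+Y_j^2+Z_j^2)$. For $0<\ell_2\le1$, define the compact set
$$\mathcal K=\{\xi:\ \mathcal V(I(\xi_1))\le\ell_1,\ U\le\ell_2\}.$$
The constants $c,C$ in (18) and (19) below are independent of $\ell_2$ and of the time $T$ introduced in Step 3.

We have $A(\xi_j)'=\varepsilon\big(-2\sigma A(\xi_j)+(b-2\sigma)Z_j\big)$. Fix $\theta>0$ small. While the solution is in $\mathcal K$, Young's inequality and (1) for $L'$ give
$$\varepsilon^{-1}U'\le-cU+\gamma\sum_{j\ge2}|Y_j(s)-Y_j(s-1)|^2+2\gamma\sum_{j\ge2}a_{j1}Y_j(s)Y_1(s-1)+C\varepsilon. \tag{18}$$

**Step 3: Trapping.** Consider the histories with values in $\{\mathcal V<\ell_1/2,\ U<\ell_2/2\}$. They form a nonempty open set. Suppose that one of their solutions first attains $\mathcal V=\ell_1$ or $U=\ell_2$ at time $s_1$.

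Up to time $s_1$, both $\mathcal V'$ and $U'$ are $O(\varepsilon)$. So for any fixed $T\ge1$, we have $s_1>T+1$ when ε is small. Let $\xi^\circ$ solve $k$ uncoupled copies of (2), with $\xi^\circ(s_1)=\xi(s_1)$. By Gronwall's inequality, $\xi-\xi^\circ=O_T(\varepsilon)$ on $[s_1-T-1,s_1]$.

Along $\xi^\circ$ the functions $\mathcal V$ and $U$ are constant, and we have the following estimates on the window $[s_1-T,s_1]$.

- The solution $\xi_1^\circ$ is periodic with uniformly bounded period. So averages over the window of the drift terms involving only node 1 differ from their means by at most $C/T$.
- For $j\ge2$, the homogeneity (3) gives $|Y_j^\circ|\le C\ell_2^{1/2}$, $|(Y_j^\circ)'|\le C\ell_2^{3/4}$ and $|(Y_j^\circ)'''|\le C\ell_2^{5/4}$. In particular, the inputs to node 1 are at most $C\ell_2^{1/2}$, and the first sum in (18) is at most $C\ell_2^{3/2}$.
- The function $Y_1^\circ$ has mean zero, so it has uniformly bounded periodic primitives of orders one, two and three. Three integrations by parts bound the window average of $Y_j^\circ(s)Y_1^\circ(s-1)$ by $C/T+C\ell_2^{5/4}$.

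Integrating over the window, and using (17) and (18), we obtain
$$\begin{aligned}\frac{\mathcal V(s_1)-\mathcal V(s_1-T)}{\varepsilon T}&\le-c\,\mathcal V(s_1)+C\ell_2^{1/2}+C/T+O_T(\varepsilon),\\ \frac{U(s_1)-U(s_1-T)}{\varepsilon T}&\le-c\,U(s_1)+C\ell_2^{5/4}+C/T+O_T(\varepsilon).\end{aligned}\tag{19}$$

Choose $\ell_2$ so small that
$$C\ell_2^{1/2}<c\ell_1/2,\qquad C\ell_2^{5/4}<c\ell_2/2,\qquad\ell_2<J_{\min}:=\min_{\mathcal V\le\ell_1}J.$$
Then choose $T$ large, and finally ε small. By (19), whichever function attains its level at $s_1$ was strictly larger at $s_1-T$. This contradicts the choice of $s_1$.

The solution therefore stays in $\mathcal K$ for all time. On $\mathcal K$,
$$|(Y_1,Z_1)|-|(Y_j,Z_j)|\ge(\sqrt2-1)\sqrt{J_{\min}}\qquad(j\ge2).$$
Undoing the scaling gives both assertions. ∎

## References

[1] A. Pogromsky and H. Nijmeijer. Cooperative oscillatory behavior of mutually coupled dynamical systems. *IEEE Trans. Circuits Syst. I* 48 (2001), 152–162.

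[2] E. Steur and H. Nijmeijer. Synchronization in networks of diffusively time-delay coupled (semi-)passive systems. *IEEE Trans. Circuits Syst. I* 58 (2011), 1358–1371.

[3] E. Steur, W. Michiels, H. Huijberts and H. Nijmeijer. Networks of diffusively time-delay coupled systems: conditions for synchronization and its relation to the network topology. *Physica D* 277 (2014), 22–39.

[4] C. Murguia, H. Nijmeijer and J. Ruths. Synchronization in networks of diffusively coupled nonlinear systems: robustness against time-delays. arXiv:1710.11276 (2017).

[5] B. Fiedler, A. López Nieto, R. H. Rand, S. M. Sah, I. Schneider and B. de Wolff. Coexistence of infinitely many large, stable, rapidly oscillating periodic solutions in time-delayed Duffing oscillators. *J. Differential Equations* 268 (2020); arXiv:1906.06602.

[6] K. A. Robbins. Periodic solutions and bifurcation structure at high R in the Lorenz model. *SIAM J. Appl. Math.* 36 (1979), 457–472.

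[7] C. Sparrow. *The Lorenz Equations: Bifurcations, Chaos, and Strange Attractors.* Springer, 1982.

[8] S. Yanchuk and P. Perlikowski. Delay and periodicity. *Phys. Rev. E* 79 (2009), 046221.

[9] R. S. MacKay and S. Aubry. Proof of existence of breathers for time-reversible or Hamiltonian networks of weakly coupled oscillators. *Nonlinearity* 7 (1994), 1623–1643.

[10] A. R. Teel. Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem. *IEEE Trans. Automat. Control* 43 (1998), 960–964.

[11] A. Halanay. *Differential Equations: Stability, Oscillations, Time Lags.* Academic Press, 1966.

[12] J. K. Hale and S. M. Verduyn Lunel. *Introduction to Functional Differential Equations.* Springer, 1993.

[13] F. W. J. Olver et al., editors. *NIST Handbook of Mathematical Functions.* Cambridge University Press, 2010.
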